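# Metric Entropy of Manifolds with Ricci Curvature and Injectivity Radius Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

The compactness theorems of Riemannian geometry imply that a manifold with controlled curvature can be described to accuracy $\varepsilon$ with finitely many bits, but they do not say how many. In this work, we determine the exponent of this number for the Gromov–Hausdorff distance. Closed $d$-dimensional manifolds with Ricci curvature and injectivity radius bounded below, and volume bounded above, have metric entropy
$$\varepsilon^{-\max\{2d/5,\ (d-1)/2\}+o(1)}.$$
The same holds for the Cheeger–Gromov class of bounded sectional curvature. The exponent changes form at $d=5$, and is strictly smaller than the value $d/2$ suggested by the regularity of the metric. We also find the exponent under bounds on derivatives of the curvature. With only a lower Ricci bound and a diameter bound, we reduce the exponent given by Gromov's precompactness argument from $2d$ to $d$.

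## 1 Introduction

Many datasets are known only through distances between their points. Under the manifold hypothesis, these distances come from a low-dimensional Riemannian manifold, and it is natural to ask how much information that manifold carries. The theorems of Cheeger (1970), Gromov (1999), and Anderson and Cheeger (1992) show that the amount is finite at each accuracy. Other classical compactness theorems have sharp quantitative forms, due to Kolmogorov and Tikhomirov (1959) for smooth functions and to Dudley (1974) and Bronshtein (1976) for convex bodies. To our knowledge, the corresponding problem for Riemannian manifolds has remained open, and we know of no published conjecture for the exponent.

In this work, we find the exponent for the Anderson–Cheeger and Cheeger–Gromov classes. Our starting point is the method of Tan et al. (2024), who bound the complexity of Sobolev functions on a manifold using only its Ricci curvature, injectivity radius and volume. They place signed bumps on a packing, extract an exponentially large separated family, and compare it with a count of the available approximants. We apply this scheme to the metric itself. Two arrangements of the bumps give the two terms in the exponent, and a random sparsification of the metric shows that no other construction has a larger exponent.

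### 1.1 Related Works

**Complexity on manifolds.** The lower bounds of Tan et al. (2024) extend those of Maiorov and Ratsaby (1999) from the cube to a fixed manifold. Fefferman et al. (2016) bound the sample complexity of fitting embedded manifolds of given reach and volume. Fefferman et al. (2020) reconstruct an abstract manifold of bounded geometry from approximate distances.

**Integral geometry.** To first order, a change of metric acts on distances through its integrals along geodesics. This transform gains half a derivative in $L^2$ (Stefanov and Uhlmann, 2004), which accounts for the exponent $2d/5=d/(2+\frac12)$. Mandache (2001) used packings by bumps and entropy comparisons to prove instability of an inverse problem.

**Sparse descriptions.** Our upper bound uses Maurey's random sampling method (Pisier, 1981). The use of finitely many landmarks to locate points is close to Katz and Katz (2011). Routing paths through a hierarchy of random hubs, as in Appendix D, is familiar from distance oracles (Thorup and Zwick, 2005).

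## 2 Background

### 2.1 Metric Entropy as Complexity

A *correspondence* between compact metric spaces $(M,D)$ and $(M',D')$ is a set $\mathcal R\subset M\times M'$ that projects onto both factors. Its *distortion* is the supremum of $|D(x,y)-D'(x',y')|$ over $(x,x'),(y,y')\in\mathcal R$. The Gromov–Hausdorff distance is half the infimum of all distortions.

**Definition 1.** The *metric entropy* $H_\varepsilon(\mathcal F)$ of a family of compact metric spaces is the logarithm of the least number of Gromov–Hausdorff balls of radius $\varepsilon$ that cover $\mathcal F$.

### 2.2 Riemannian Geometry

All manifolds are smooth, closed, connected and of dimension $d\ge2$. We write $D$ for Riemannian distance. In coordinates, $|\cdot|$ and $\partial$ are the Euclidean norm and derivative, $B(z,r)$ is a Euclidean ball, and $B_r=B(0,r)$. For matrices, $|\cdot|$ is the operator norm.

**Definition 2.** Fix $\kappa\in\mathbb R$ and $\iota,V>0$. The class $\mathcal M_2$ consists of the $d$-manifolds with
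$$\mathrm{Ric}\ge-\kappa,\qquad \mathrm{inj}\ge\iota,\qquad \mathrm{vol}\le V.$$
For an integer $s\ge3$, the class $\mathcal M_s$ is obtained by replacing the first condition with $|\nabla^j\mathrm{Ric}|\le\kappa$ for $0\le j\le s-2$. A class is *nondegenerate* if some member satisfies all its defining inequalities strictly.

The injectivity radius is continuous in the $C^2$ topology (Ehrlich, 1974). A nondegenerate $\mathcal M_s$ therefore contains a $C^s$-neighborhood of some metric.

Balls of radius $r\le\iota/2$ have volume at least $c(d)r^d$ (Croke, 1980, Prop. 14). Hence members of $\mathcal M_s$ have bounded diameter, and their $r$-separated subsets have at most $Cr^{-d}$ points for $r\le1$.

**Proposition 3** (Anderson and Cheeger, 1992; for $s\ge3$, Anderson, 1990, and Hebey and Herzlich, 1997). *Fix $\beta\in(0,1/20)$ and put $p=d/\beta$. After multiplying all metrics of $\mathcal M_s$ by one constant, each member has $\mathrm{Ric}\ge-1$ and $\mathrm{inj}\ge1000$. Moreover, each point $o$ has a chart $\varphi:B_{100}\to M$ with $\varphi(0)=o$ and harmonic coordinate functions, in which*
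$$0.99|\xi|\le|\xi|_g\le1.01|\xi|,\qquad \|g\|_{W^{1,p}}\le C.$$
*If $s\ge3$, then also $\|g\|_{C^{s-1,1-\beta}}\le C$.*

In these charts $\Delta=g^{ij}\partial_i\partial_j$, and $g$ is bounded in $C^{0,1-\beta}$ by Morrey's inequality. Let $\mathcal D$ be the set of all functions $(x,y)\mapsto D(\varphi x,\varphi y)$ on $B_4\times B_4$ arising from such charts. The next two lemmas concern the rescaled class and are proved in Appendix A.

**Lemma 4.** *Let $u=D(q,\cdot)$. On $B_{90}\cap\{1/2\le u\le350\}$ we have $|\Delta u|\le C$ and $\|u\|_{W^{2,p}}\le C$.*

**Lemma 5.** *If $\varepsilon$ is small and $\mathcal D$ is covered by $N$ balls of radius $\varepsilon$ in the supremum norm, then $H_{C\varepsilon}(\mathcal M_s)\le C\log(N/\varepsilon)$.*

### 2.3 Wavelets and Concentration

We use compactly supported $C^2$ tensor wavelets that are orthogonal to polynomials of degree at most $s+1$ (Daubechies, 1992). An index $Q$ has a dyadic scale $r\le r_0$ and a position $z_Q\in r\mathbb Z^d$. Its function is $\psi_Q(z)=\psi((z-z_Q)/r)$, with $\psi$ taken from a finite list. Scaling functions are included at $r=r_0$.

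The support of $\psi_Q$ lies in $B(z_Q,C_\psi r)$, and we fix $r_0\le1$ with $C_\psi r_0\le1$. Every smooth compactly supported $A$ has the uniformly convergent expansion
$$A=\sum_QA_Q\psi_Q,\qquad A_Q=r^{-d}\int A\psi_Q .$$
For $k\le s$ and $0<\theta<1$, we have $|A_Q|\le Cr^{k+\theta}\|A\|_{C^{k,\theta}}$.

We also use two concentration inequalities. If $X_i$ are independent and centered, with $|X_i|\le b$ and total variance at most $\nu$, then Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum X_i\Big|>t\Big)\le2\exp\big(-c\min\{t^2/\nu,\ t/b\}\big).\tag{1}$$
If $F$ is convex and $1$-Lipschitz on $\mathbb R^N$ and $a$ is uniform on $\{\pm1\}^N$, then (Talagrand, 1995)
$$\mathbb P\big(|F(a)-\operatorname{median}F|\ge t\big)\le4e^{-t^2/16}.\tag{2}$$

## 3 Main Result

We first state the results, then outline the argument and give it in full. Auxiliary estimates are proved in the appendices.

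**Theorem 6.** *If $\mathcal M_2$ is nondegenerate, then*
$$\lim_{\varepsilon\to0}\frac{\log H_\varepsilon(\mathcal M_2)}{\log(1/\varepsilon)}=\max\Big\{\frac{2d}5,\ \frac{d-1}2\Big\}.$$
*The same limit holds for every nondegenerate Cheeger–Gromov class, defined by $|\mathrm{sec}|\le\kappa$, $\mathrm{vol}\ge V_0>0$ and $\mathrm{diam}\le R$.*

A Cheeger–Gromov class is contained in some $\mathcal M_2$, by the injectivity radius estimate of Cheeger (1970) and volume comparison. If nondegenerate, it contains a $C^2$-neighborhood of a metric. Theorem 6 thus follows from the case $s=2$ of the next result. Put
$$\alpha_s=\max\Big\{\frac{2d}{2s+1},\ \frac{d-1}s\Big\}.$$

**Theorem 7.** *Let $s\ge2$ be an integer.*

1. *Let $(M,g_0)$ be any $d$-manifold and $\mathcal N$ any $C^s$-neighborhood of $g_0$. For small $\varepsilon$, we have $H_\varepsilon(\mathcal N)\ge c\,\varepsilon^{-\alpha_s}$ if $d\ge3$, and $H_\varepsilon(\mathcal N)\ge c\,\varepsilon^{-\alpha_s}\log^{-2}(1/\varepsilon)$ if $d=2$.*
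2. *For every $\eta>0$, we have $H_\varepsilon(\mathcal M_s)\le\varepsilon^{-\alpha_s-\eta}$ for all sufficiently small $\varepsilon$.*

Without an injectivity radius bound we do not determine the exponent. Appendix D proves the following upper bound.

**Theorem 8.** *The $d$-manifolds with $\mathrm{Ric}\ge-\kappa$ and $\mathrm{diam}\le R$ have metric entropy at most $C\varepsilon^{-d}\log^{d+4}(1/\varepsilon)$ for small $\varepsilon$.*

Two features separate Theorem 7 from its analogue for functions. First, a bump of width $r$ and height $r^s$ changes distances by only about $r^{s+1}$, so separation depends on how bumps accumulate along geodesics. Second, geodesics move when the metric changes. An approximating metric must therefore avoid creating a shortcut along any curve.

### 3.1 Proof Sketch

**Step 1.** We perturb $g_0$ by signed bumps with disjoint supports and linearize the distance.

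**Step 2.** Signs that are constant along geodesics give about $r^{1-d}$ bits at separation $r^s$. Independent signs give about $r^{-d}$ bits at separation $r^{s+1/2}$.

**Step 3.** A Gromov–Hausdorff ball contains only polynomially many members of either family. This proves the lower bound.

**Step 4.** For the upper bound, we expand the inverse metric in wavelets and keep a random subset of the coefficients.

**Step 5.** The resulting change in the length of a curve is at most half its excess over the distance between its endpoints, plus a small error. Distances are therefore preserved.

**Step 6.** We count the sparse expansions and apply Lemma 5.

### 3.2 Proof of Theorem 7

**Step 1. Defining the perturbed metrics.** Multiplying $g_0$ by a large constant changes $\varepsilon$ only by a constant factor. We may thus work in normal coordinates on $B_{100}$ in which $g_0$ is as close to Euclidean as we wish, in any fixed $C^k$ norm.

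For $x,y\in B_{30}$, let $\gamma_{xy}:[0,1]\to B_{50}$ be the minimizing geodesic of $g_0$, and let $D_0$ be the distance of $g_0$. Jointly in all variables, $\gamma_{xy}(t)$ and $D_0(x,y)^2$ are as close as we wish in $C^2$ to $(1-t)x+ty$ and $|x-y|^2$. Let $X$ and $Y$ be the closed unit balls about $x_0=-20e_1$ and $y_0=20e_1$.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. For small $r$, a $6r$-separated set of centers $p_1,\dots,p_N\in B_{1/2}$, and signs $a\in\{\pm1\}^N$, put
$$f_a(z)=\delta r^s\sum_ia_i\,\phi\Big(\frac{z-p_i}r\Big),\qquad g_a=(1+f_a)g_0 .$$
Since $\|f_a\|_{C^s}\le C\delta$, all $g_a$ belong to $\mathcal N$ when $\delta$ is small. The constants in Steps 1 and 2 are independent of $\delta$ and $r$. Let $D_a$ be the distance of $g_a$, and define
$$Ia(x,y)=\int_0^1f_a(\gamma_{xy}(t))\,dt,\qquad \Theta_a=\max_{x\in X,\ y\in Y,\ 0\le t\le1}\Big|\int_0^t\partial f_a(\gamma_{xy}(t'))\,dt'\Big| .$$
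The following linearization is proved in Appendix B.

**Claim 1.** *For small $\delta$, we have $\big|D_a^2-D_0^2(1+Ia)\big|\le C(\Theta_a+\delta r^s)^2$ on $X\times Y$.*

We test distances at $x=(-20,x')$ and $y=(20,y')$, where $x',y'$ lie in the unit ball $U$ of $\mathbb R^{d-1}$. The geodesic $\gamma_{xy}$ is then a graph $t\mapsto(t,\Gamma(t;x',y'))$ of slope at most $1/10$. The function $\Gamma$ is $C^2$-close to
$$\frac{x'+y'}2+t\,\frac{y'-x'}{40}.\tag{3}$$

**Step 2a. Separation with aligned signs.** Choose an $8r$-separated set of $m\ge cr^{1-d}$ points $x'_j$ with $|x'_j|\le1/10$. Consider the $m$ geodesics with $x'=y'=x'_j$. By (3), they are at mutual distance at least $6r$.

Place centers on each geodesic at the first coordinates $8r\mathbb Z\cap[-\frac1{10},\frac1{10}]$, and give all centers on one geodesic the same sign. This yields $2^m$ metrics. On the $j$-th geodesic, $Ia$ has the chosen sign and $|Ia|\ge c\delta r^s$.

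Since $\Theta_a\le C\delta r^{s-1}$, the error in Claim 1 is at most $C\delta^2r^{2s-2}\le C\delta^2r^s$. Fixing $\delta$ small, we obtain a family $\mathcal A$ of sign vectors with
$$\log|\mathcal A|\ge cr^{1-d},\qquad \max_{X\times Y}|D_a-D_b|\ge c\delta r^s\quad(a\ne b\in\mathcal A).\tag{4}$$

**Step 2b. Separation with independent signs.** Now let the centers form a maximal $8r$-separated subset of $B_{1/10}$, so that $N\asymp r^{-d}$. Put $\Lambda=1$ if $d\ge3$ and $\Lambda=\log(1/r)$ if $d=2$. We regard $I$ as a linear map from $\mathbb R^N$ to $L^2(U\times U)$. The next claim is also proved in Appendix B.

**Claim 2.** *There is an orthogonal projection $\Pi$ of $\mathbb R^N$, of rank $k\ge cN/\Lambda$, such that $\|Ia\|_{L^2}^2\ge c\delta^2r^{2s+d+1}|\Pi a|^2$ for all $a\in\mathbb R^N$.*

Let $a$ be uniform on $\{\pm1\}^N$. For fixed $(x,y,t)$, the integral defining $\Theta_a$ is a sum of at most $C/r$ independent centered terms of size at most $C\delta r^s$. It is also $C\delta$-Lipschitz in $(x,y,t)$. Applying (1) on an $r^s$-net shows that at least half of all sign vectors satisfy
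$$\Theta_a\le C\delta r^{s-1/2}\sqrt{\log(1/r)}.\tag{5}$$

For fixed $b$, the function $|\Pi(a-b)|$ is convex and $1$-Lipschitz in $a$. Its mean square is $k+|\Pi b|^2\ge k$. By (2), its median is at least $\sqrt k-C$, and
$$\mathbb P\big(|\Pi(a-b)|\le\sqrt k/2\big)\le4e^{-ck}.$$
Greedy selection gives at least $e^{ck}/8$ vectors that satisfy (5) and have $|\Pi(a-b)|>\sqrt k/2$ in pairs.

For two such vectors, Claim 2 gives $\max|Ia-Ib|\ge c\delta r^{s+1/2}\Lambda^{-1/2}$. The error in Claim 1 is $O(r^{2s-1}\log(1/r))$, which is negligible because $2s-1\ge s+1$. We obtain a family with
$$\log|\mathcal A|\ge cr^{-d}/\Lambda,\qquad \max_{X\times Y}|D_a-D_b|\ge c\delta r^{s+1/2}\Lambda^{-1/2}\quad(a\ne b\in\mathcal A).\tag{6}$$

**Step 3. Counting the members of a ball.** Let $\mathcal A$ be either family, and let $\theta$ be its separation. We claim that for $\varepsilon=c\theta$, a Gromov–Hausdorff ball of radius $\varepsilon$ contains at most $C\varepsilon^{-d(2d+2)}$ of its members.

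Fix one member $(M,D_*)$ of the ball. Each member $a$ has a correspondence $\mathcal R_a$ with $(M,D_*)$ of distortion at most $5\varepsilon$. Call the $2d+2$ points $x_0,\ x_0+e_l,\ y_0,\ y_0+e_l$ *landmarks*, and choose an $\mathcal R_a$-partner for each. Partition $(M,D_*)$ into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon$. It suffices to show that the cells containing these partners determine $a$.

Suppose that $a$ and $b$ give the same cells. For $z\in X\cup Y$, choose $z^*$ and $\hat z$ with $(z,z^*)\in\mathcal R_a$ and $(\hat z,z^*)\in\mathcal R_b$. For each landmark $q$ and each $(x,y)\in X\times Y$,
$$|D_a(z,q)-D_b(\hat z,q)|\le11\varepsilon,\qquad |D_a(x,y)-D_b(\hat x,\hat y)|\le10\varepsilon .$$
In particular, $\hat x\in B(x_0,2)$. On this ball $D_a=D_b=D_0$, because minimizing curves between its points cannot reach the bumps. The map
$$z\mapsto\big(D_0(z,x_0+e_l)^2-D_0(z,x_0)^2\big)_{l=1}^d$$
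is $C^1$-close there to an invertible affine map, so it is bi-Lipschitz. Hence $|x-\hat x|\le C\varepsilon$, and likewise $|y-\hat y|\le C\varepsilon$. It follows that $|D_a-D_b|\le C\varepsilon<\theta$ on $X\times Y$, so $a=b$.

We conclude that $H_\varepsilon(\mathcal N)\ge\log|\mathcal A|-C\log(1/\varepsilon)$. Inserting (4) and (6) proves part 1.

**Step 4. Sparsifying the metric.** For part 2, fix $\beta$ and work in a chart of Proposition 3 centered at $o$. Constants now depend only on the class and on $\beta$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{40}$ and supported in $B_{60}$. Expand the symmetric matrix field $A=\chi g^{-1}$ in wavelets. Let $\mathcal Q_r$ be the set of indices of scale $r$ whose supports meet $\overline B_{30}$, so that $|\mathcal Q_r|\le Cr^{-d}$. All sums below are over these indices.

A *pole* is a point $q$ with $190\le D(o,q)\le210$. Given a pole, put
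$$u=D(q,\cdot),\qquad v=g^{-1}\partial u,\qquad \xi_Q=\partial u(z_Q).$$
By Lemma 4, $\partial u$ and $v$ are bounded in $W^{1,p}$ and in $C^{0,1-\beta}$ on $B_{60}$. For a curve $\sigma$ of unit speed with respect to $g$, define its *defect*
$$e(\sigma)=\int|\dot\sigma-v(\sigma)|\,dt.$$
For a constant $C_*$, to be fixed in Step 5, define
$$S_r(y)=\sum_{Q\in\mathcal Q_r,\ |z_Q-y|\le C_*r}|A_Q(\xi_Q,\xi_Q)| .$$
The following lemma, proved in Appendix C, turns the curvature bound into estimates on the coefficients.

**Lemma 9.** *For every scale $r$, every pole, and every unit-speed curve $\sigma$ in $B_{40}$ of length at most $20$,*
$$\max_{\mathcal Q_r}|A_Q|\le Cr^{s-1-\beta},\qquad \sum_{\mathcal Q_r}|A_Q|\le Cr^{s-d-2\beta},\qquad \int S_r(\sigma)\,dt\le Cr^{s-2\beta}\Big(1+\frac{e(\sigma)}r\Big).$$

Fix a small $\tau>0$. For $r\ge\tau$ and $Q\in\mathcal Q_r$, put
$$\lambda_r=\tau^{2s}r^{-s-1},\qquad \pi_Q=\min\{1,|A_Q|/\lambda_r\}.$$
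Independently, let $\tilde A_Q=A_Q/\pi_Q$ with probability $\pi_Q$, and $\tilde A_Q=0$ otherwise. For $r<\tau$, let $\tilde A_Q=0$. Write $h_Q=\tilde A_Q-A_Q$ and $h=\sum h_Q\psi_Q$. For $r\ge\tau$, we have
$$\mathbb Eh_Q=0,\qquad |h_Q|\le\lambda_r,\qquad \mathbb E\,h_Q(\xi_Q,\xi_Q)^2\le4\lambda_r|A_Q(\xi_Q,\xi_Q)|.\tag{7}$$
Summing over scales and using Lemma 9 gives
$$\|h\|_\infty\le C\tau^{s-1-\beta}.\tag{8}$$
Thus $\tilde g=(g^{-1}+h)^{-1}=\big(\sum\tilde A_Q\psi_Q\big)^{-1}$ is a metric on $\overline B_{30}$. Let $\tilde D$ be its path distance within this ball.

By Lemma 9, the expected number of nonzero coefficients at scale $r\ge\tau$ is at most
$$C\tau^{-2\beta}\min\{r^{-d},\ r^{2s+1-d}\tau^{-2s}\}.$$
If $d\le2s+1$, the minimum is largest where $r^{2s+1}=\tau^{2s}$, with value $\tau^{-2sd/(2s+1)}$. If $d\ge2s+1$, it is at most $\tau^{1-d}$. In both cases it is at most $\tau^{-s\alpha_s}$. By Markov's inequality, for small $\tau$, with probability at least $1/2$,
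$$\#\{Q:\tilde A_Q\ne0\}\le\tau^{-s\alpha_s-3\beta}.\tag{9}$$

**Step 5a. Reduction to finitely many reference curves.** We use only poles from a fixed $\tau^s$-net of $M$ with at most $C\tau^{-sd}$ points. Put $T=\tau^\beta$, and fix a $\tau$-net of $\overline B_{30}$ with at most $C\tau^{-d}$ points. A *reference curve* for a pole is an integral curve $\gamma:[0,T]\to B_{40}$ of $v$ that starts in this net.

Call a unit-speed curve $\sigma$ in $\overline B_{30}$ a *short arc* if its length is at most $T$ and $e(\sigma)\le\tau$. Given a short arc, choose a reference curve with $|\gamma(0)-\sigma(0)|\le\tau$, and put $w=\sigma-\gamma$. Then
$$|\dot w|\le|\dot\sigma-v(\sigma)|+C|w|^{1-\beta}\le|\dot\sigma-v(\sigma)|+CT^{-1}(\tau+|w|).$$
Gronwall's inequality gives
$$\sup|w|+\int|\dot w|\,dt\le C_1\tau .\tag{10}$$
We now fix $C_*=C_\psi+C_1$.

Let $F_r=\sum_{\mathcal Q_r}h_Q(\xi_Q,\xi_Q)\psi_Q$. For $r\ge\tau$, a reference curve $\gamma$, a time $t\le T$ and a vector $|w|\le C_1\tau$, define
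$$\Phi(t,w)=\int_0^tF_r(\gamma(t')+w)\,dt' .$$
Let $t_Q$ be the time that $\gamma$ spends within distance $C_*r$ of $z_Q$. Since $u$ increases at unit rate along $\gamma$, we have $t_Q\le Cr$.

Both $\Phi$ and each component of $r\partial_w\Phi$ have the form $\sum c_Qh_Q(\xi_Q,\xi_Q)$, with deterministic weights $|c_Q|\le Ct_Q$. By (7), each term is at most $C\lambda_rr\le C\tau^s$ in absolute value. By (7) and Lemma 9 with $e(\gamma)=0$, the variance is at most
$$C\lambda_rr\int S_r(\gamma)\,dt\le C\lambda_rr^{s+1-2\beta}\le C\tau^{2s-2\beta}.$$
By (1), each such sum exceeds $\tau^{s-2\beta}$ in absolute value with probability at most $2\exp(-c\tau^{-2\beta})$.

The sums are Lipschitz in $(t,w)$ with constant $C\lambda_r/r\le C$. Take a union bound over the poles, the scales, the reference curves and a $\tau^s$-net of pairs $(t,w)$. These number at most a fixed power of $1/\tau$. For small $\tau$, we can therefore fix an outcome for which (9) holds and, for all these choices,
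$$|\Phi|+r|\partial_w\Phi|\le C\tau^{s-2\beta}\quad\text{for all }t\le T,\ |w|\le C_1\tau.\tag{11}$$

**Step 5b. Lengths of arbitrary curves.** Along a short arc,
$$\frac{d}{dt}\Phi(t,w(t))=F_r(\sigma(t))+\partial_w\Phi\cdot\dot w.$$
Hence (10) and (11) give $|\int F_r(\sigma)\,dt|\le C\tau^{s-2\beta}$ for every $r\ge\tau$.

Now let $\sigma$ be any unit-speed curve in $\overline B_{30}$, of length $\ell\le20$ and defect $e$. We bound the integral of $h(\partial u,\partial u)$ along $\sigma$ in three parts.

- The curve splits into at most $1+20/T+e/\tau$ short arcs. The $O(\log(1/\tau))$ functions $F_r$ with $r\ge\tau$ thus contribute at most $C\tau^{s-4\beta}(1+e/\tau)$.
- For $r<\tau$, we have $|F_r|\le CS_r$. By Lemma 9, these scales contribute at most $C\tau^{s-2\beta}(1+e/\tau)$.
- The difference between $h(\partial u,\partial u)$ and $\sum_rF_r$ is pointwise at most $C\sum_rr^{1-\beta}\max_{\mathcal Q_r}|h_Q|\le C\tau^{s-2\beta}$.

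We also have
$$|\dot\sigma|_{\tilde g}=1-\tfrac12h(g\dot\sigma,g\dot\sigma)+O(|h|^2),\qquad g\dot\sigma=\partial u+g(\dot\sigma-v).$$
Using (8) and $2s-2\ge s$, we find that the $\tilde g$-length $\tilde\ell$ of $\sigma$ satisfies
$$|\tilde\ell-\ell|\le C\tau^{s-4\beta}+C\tau^{s-1-4\beta}e .\tag{12}$$

Let $x\ne y$ lie in $B_4$. Extend the minimizing geodesic from $y$ through $x$ by length $200$. It remains minimizing, and a net point nearest its endpoint is a pole with $u(y)-u(x)\ge D(x,y)-2\tau^s$. If $\sigma$ joins $x$ to $y$, then for this pole
$$E:=\int|\dot\sigma-v|_g^2\,dt=2\big(\ell-u(y)+u(x)\big)\le2\big(\ell-D(x,y)\big)+4\tau^s .$$
Since $e\le C\sqrt E$, the last term of (12) is at most $E/4+C\tau^{2s-2-8\beta}$. Therefore
$$|\tilde\ell-\ell|\le\tfrac12\big(\ell-D(x,y)\big)+C\tau^{s-8\beta}.\tag{13}$$

The minimizing geodesic stays in $B_{30}$, so (13) gives $\tilde D(x,y)\le D(x,y)+C\tau^{s-8\beta}$. Conversely, (13) gives $\tilde\ell\ge D(x,y)-C\tau^{s-8\beta}$ for all curves with $\ell\le20$. Longer curves have $\tilde\ell\ge10>D(x,y)$ by (8). Thus
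$$|\tilde D-D|\le C\tau^{s-8\beta}\quad\text{on }B_4\times B_4 .\tag{14}$$

**Step 6. Concluding the count.** The coefficients $\tilde A_Q$ are uniformly bounded. Rounding their entries to multiples of $\tau^{s+1}$ changes $\tilde D$ by at most $\tau^s$. Each nonzero coefficient and its index can then be specified with $C\log(1/\tau)$ bits.

By (9) and (14), $\mathcal D$ is covered by $\exp(C\tau^{-s\alpha_s-4\beta})$ balls of radius $C\tau^{s-8\beta}$. Lemma 5 gives
$$H_\varepsilon(\mathcal M_s)\le C\varepsilon^{-(s\alpha_s+4\beta)/(s-8\beta)}.$$
Undoing the rescaling changes only $C$. Taking $\beta$ small proves part 2. $\blacksquare$

### 3.3 Relationship with existing bounds

The earlier upper bounds known to us are those implicit in the proofs of compactness. Gromov's argument records all distances in an $\varepsilon$-net, using $O(\varepsilon^{-2d}\log(1/\varepsilon))$ bits. Harmonic coordinates allow one to record the metric tensor to uniform accuracy $\varepsilon$, at the cost given by Kolmogorov and Tikhomirov (1959). The exponents compare as follows for nondegenerate classes.

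| Class | Upper bound from compactness | This work |
|---|---|---|
| Anderson–Cheeger, $\mathcal M_2$ | $d$ | exactly $\alpha_2$ |
| Cheeger–Gromov | $d/2$ | exactly $\alpha_2$ |
| $\mathcal M_s$, $s\ge3$ | $d/s$ | exactly $\alpha_s$ |
| Lower Ricci bound, bounded diameter | $2d$ | between $\alpha_2$ and $d$ |

The gain in the first three rows comes from giving up uniform approximation of the tensor. For $s=2$, estimate (8) controls $\tilde g-g$ only to about $\sqrt\varepsilon$, while distances agree to within $\varepsilon$.

## 4 Conclusion

We have determined the entropy exponent in the compactness theorems of Cheeger–Gromov and Anderson–Cheeger. Given bounds on volume and injectivity radius, a lower Ricci bound yields the same exponent as a two-sided sectional bound. This exponent is already attained by conformal changes in an arbitrarily small neighborhood of any metric. It remains open to remove the factor $\varepsilon^{-\eta}$ in Theorem 7, and to find the exponent in the setting of Theorem 8.

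## Appendix A. Distance Lemmas

**Proof of Lemma 4.** We follow an argument of Anderson and Cheeger (1992). Suppose that $1/4\le u(z)\le400$. Laplacian comparison gives $\Delta u(z)\le C$.

Extend the geodesic from $q$ through $z$ by length $1$, to a point $q'$. The function $u+D(q',\cdot)$ is smooth near $z$ and attains its minimum there. Hence $\Delta u(z)\ge-\Delta D(q',\cdot)(z)\ge-C$.

The coefficients of $\Delta=g^{ij}\partial_i\partial_j$ are uniformly Hölder continuous. The interior $W^{2,p}$ estimate (Gilbarg and Trudinger, 2001, Thm. 9.11), applied on boundedly many balls of radius $1/5$, completes the proof. $\blacksquare$

**Proof of Lemma 5.** We first find a constant $\rho<10^{-3}$ with the following property. If $Z\subset M$ is $\rho$-dense and $D(x,y)\le1/8$, then some $z\in Z$ satisfies
$$D(x,z)\le2,\qquad |D(y,z)-D(x,z)|\ge\tfrac12D(x,y).\tag{15}$$
Extend the geodesic from $y$ through $x$ by length $1$, to a point $q$. Choose $z\in Z$ within $\rho$ of $q$. In a chart centered at $x$, the function $D(z,\cdot)-D(q,\cdot)$ is bounded by $\rho$, and is bounded in $C^{1,1-\beta}(B_{1/4})$ by Lemma 4. For small $\rho$, interpolation shows that its gradient has $g$-norm at most $1/2$ on $B_{1/4}$. Since $D(q,y)-D(q,x)=D(x,y)$, this proves (15).

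For each $M$, choose a maximal $\rho$-separated set $z_1,\dots,z_m$, where $m\le C$, and charts $\varphi_i$ centered at $z_i$. Record:

- the number $m$ and the sets $\mathcal J_i=\{l:D(z_i,z_l)\le3\}$;
- the points $\varphi_i^{-1}(z_l)\in B_4$ for $l\in\mathcal J_i$, to accuracy $\varepsilon$;
- for each $i$, a ball of the given cover that contains the distance function of $\varphi_i$.

There are at most $(N/\varepsilon)^C$ records. Suppose that $M$ and $M'$ have the same record. Then
$$|D(\varphi_iw,z_l)-D'(\varphi_i'w,z_l')|\le C\varepsilon\qquad(w\in B_4,\ l\in\mathcal J_i).\tag{16}$$
The pairs $(\varphi_iw,\varphi'_iw)$ with $|w|\le2\rho$ form a correspondence. Let $(x,x')$ and $(y,y')$ be such pairs, arising from charts $i$ and $j$, with $D(x,y)\le\rho$. Put $y''=\varphi_i'\varphi_i^{-1}y$, so that $D'(x',y'')\le D(x,y)+2\varepsilon$.

We have $D(z_i,z_j)\le6\rho$, and so $D'(z_i',z_j')\le7\rho$ by (16). It follows that $z_i'$, $z_j'$ and $y''$ all lie within $15\rho$ of $y'$. Apply (15) to $y'$ and $y''$ in $M'$. The resulting point $z_l'$ has $l\in\mathcal J_i\cap\mathcal J_j$. By (16), both $D'(y',z_l')$ and $D'(y'',z_l')$ are within $C\varepsilon$ of $D(y,z_l)$. Thus $D'(y',y'')\le C\varepsilon$, and
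$$D'(x',y')\le D(x,y)+C\varepsilon .$$
For arbitrary $x,y$, divide a minimizing geodesic into boundedly many pieces of length at most $\rho$ and add these inequalities. By symmetry, the correspondence has distortion at most $C\varepsilon$. $\blacksquare$

## Appendix B. Separation Claims

**Proof of Claim 1.** The squared distance $D_a(x,y)^2$ is the minimum of
$$\mathcal E(\sigma)=\int_0^1(1+f_a(\sigma))\,g_0(\dot\sigma,\dot\sigma)\,dt$$
over curves from $x$ to $y$. For $\gamma=\gamma_{xy}$, we have $\mathcal E(\gamma)=D_0^2(1+Ia)$. A minimizer stays in $B_{100}$ and has Euclidean speed below $100$. Write it as $\gamma+w$ with $w(0)=w(1)=0$, so that $\|w\|_2\le\|\dot w\|_2$.

On the convex set $B_{100}\times B_{100}$, the Hessian of the Lagrangian differs from that of $|\dot\sigma|^2$ by at most $1/10$, when $\delta$ is small and $g_0$ is close to Euclidean. Taylor's formula gives
$$\mathcal E(\gamma+w)\ge\mathcal E(\gamma)+\mathcal E'(\gamma)w+\tfrac12\|\dot w\|_2^2 .$$
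Since $\gamma$ is a geodesic of $g_0$,
$$\mathcal E'(\gamma)w=D_0^2\int_0^1\partial f_a(\gamma)\cdot w\,dt+O\big(\|f_a\|_\infty\|\dot w\|_2\big).$$
After integration by parts, this is at most $C(\Theta_a+\delta r^s)\|\dot w\|_2$ in absolute value. Minimizing over $\|\dot w\|_2$ yields
$$\mathcal E(\gamma)-C(\Theta_a+\delta r^s)^2\le D_a^2\le\mathcal E(\gamma).\qquad\blacksquare$$

**Proof of Claim 2.** Write $p_i=(t_i,p_i')$, and let $I_i$ be the image under $I$ of the $i$-th basis vector. Then $0\le I_i\le C\delta r^{s+1}$. On the support of $I_i$ we have $|\Gamma(t_i)-p_i'|\le2r$. Conversely, $I_i\ge c\delta r^{s+1}$ wherever $|\Gamma(t_i)-p_i'|\le r/4$.

Fix $|x'|\le1/10$. By (3) and the inverse function theorem, the map $y'\mapsto\Gamma(t_i;x',y')$ takes the value $p_i'$ at some $|y'|\le1/2$. This map is $1$-Lipschitz. The set where $|\Gamma(t_i)-p_i'|\le r/4$ therefore has measure at least $cr^{d-1}$ in $U\times U$.

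For distinct $t,t'\in[-1,1]$, the map
$$(x',y')\mapsto\Big(\Gamma(t),\ \frac{\Gamma(t')-\Gamma(t)}{t'-t}\Big)$$
is $C^1$-close to a linear isomorphism by (3), and is uniformly bi-Lipschitz. Thus the support of $I_i$ has measure at most $Cr^{d-1}$.

If the supports of $I_i$ and $I_j$ meet and $i\ne j$, the slope bound gives $|p_i'-p_j'|\le4r+|t_i-t_j|/10$. Since $|p_i-p_j|\ge8r$, it follows that $|t_i-t_j|\ge|p_i-p_j|/3$. The same map then shows that the intersection has measure at most $Cr^{d-1}(r/|p_i-p_j|)^{d-1}$.

The Gram matrix $G_{ij}=\delta^{-2}r^{-2s-d-1}\langle I_i,I_j\rangle$ therefore satisfies
$$c_0\le G_{ii}\le C,\qquad 0\le G_{ij}\le C\big(r/|p_i-p_j|\big)^{d-1}\quad(i\ne j).$$
Summing over dyadic shells gives
$$\operatorname{tr}G^2\le CN\sum_{1\le2^l\le1/r}2^{-l(d-2)}\le CN\Lambda .$$
Let $\Pi$ project onto the eigenvectors with eigenvalue at least $c_0/2$, and let $k$ be its rank. These eigenvalues sum to at least $c_0N/2$, and to at most $\sqrt{k\operatorname{tr}G^2}$. Hence $k\ge cN/\Lambda$, and $a^\top Ga\ge\frac{c_0}2|\Pi a|^2$. $\blacksquare$

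## Appendix C. Proof of Lemma 9

For $s\ge3$, Proposition 3 gives $|A_Q|\le Cr^{s-\beta}$, which implies all three estimates. They are also immediate for $r=r_0$. Assume that $s=2$ and $r<r_0$. The first estimate follows from the $C^{0,1-\beta}$ bound on $A$. Spatial integrals below are with respect to Lebesgue measure.

**A positive source term.** For a covector $\xi$, put
$$P(\xi,\xi)=(\mathrm{Ric}+g)(g^{-1}\xi,g^{-1}\xi)\ge0.$$
Let $\Omega=(1+|\partial g|^2)\mathbf 1_{B_{60}}$, so that $\|\Omega\|_{p/2}\le C$. Fix a constant $\xi$ with $|\xi|\le2$, and put $f=A(\xi,\xi)$. Bochner's formula for the harmonic function $\xi\cdot z$ gives
$$\Delta f=2\chi P(\xi,\xi)+W,\qquad |W|\le C\Omega .\tag{17}$$
We also have $|\partial f|\le C\sqrt\Omega$. Test (17) against a smooth $\omega\ge0$, integrate by parts once, and sum over the coordinate covectors. This gives
$$\int\omega\,\chi\operatorname{tr}P\le C\int(\omega+|\partial\omega|)\,\Omega .\tag{18}$$

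For $m=1,2$, put $K_m(z)=r^{-d}(1+|z|^2/r^2)^{-(d+m)/2}$. Then
$$|\partial K_m|\le CK_m/r,\qquad |z|^\theta K_2\le r^\theta K_1\quad(0\le\theta\le1).$$
For every $y$, Hölder's inequality gives
$$\int K_m(\cdot-y)\sqrt\Omega\le Cr^{-\beta},\qquad \int K_m(\cdot-y)\,\Omega\le Cr^{-2\beta}.\tag{19}$$

**A bound for one coefficient.** Let $L=g^{ij}(z_Q)\partial_i\partial_j$, and let $\Psi$ be the convolution of $\psi$ with the fundamental solution of $L$. Since $\psi$ is orthogonal to polynomials of degree at most $3$, Taylor expansion of that solution gives
$$|\Psi|+|\partial\Psi|\le C(1+|z|)^{-d-2}.$$
Put $\Psi_Q(z)=r^{-d}\Psi((z-z_Q)/r)$ and $b^{ij}=g^{ij}(z_Q)-g^{ij}$. Then
$$r^{-2}A_Q(\xi,\xi)=\int\Psi_Q\,Lf=\int\Psi_Q\,\Delta f-\int\partial_i(\Psi_Qb^{ij})\,\partial_jf .$$
Since $|b|\le C|z-z_Q|^{1-\beta}$, the last integrand is bounded by $C(r^{-\beta}K_1+K_2\sqrt\Omega)\sqrt\Omega$, with the kernels centered at $z_Q$. By (17) and (19),
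$$|A_Q(\xi,\xi)|\le Cr^2\int K_2(\cdot-z_Q)\,\chi P(\xi,\xi)+Cr^{2-2\beta}.\tag{20}$$
Now $\sum_{\mathcal Q_r}K_2(z-z_Q)\le Cr^{-d}$, and $\int\chi\operatorname{tr}P\le C$ by (18). Taking the supremum of (20) over $\xi$ and summing over $Q$ proves the second estimate.

**Summing along a curve.** We have $|\partial u(z)-\xi_Q|^2\le C|z-z_Q|$ on $B_{60}$. Since $P\ge0$,
$$P(\xi_Q,\xi_Q)\le2P(\partial u,\partial u)+C|z-z_Q|\operatorname{tr}P .$$
Apply (18) with $\omega=rK_1(\cdot-z_Q)$. It shows that the last term contributes at most $Cr^{2-2\beta}$ to (20). The sum $S_r(y)$ has boundedly many terms, and $K_2(z-z_Q)\le CK_2(z-y)$ for each. Hence
$$S_r(y)\le Cr^2J(y)+Cr^{2-2\beta},\qquad J(y)=\int K_2(\cdot-y)\,\chi P(\partial u,\partial u).\tag{21}$$

Put $\mu=\Delta u$, which is bounded by Lemma 4. Since $|\nabla u|_g=1$, Bochner's formula gives $P(\partial u,\partial u)\le1-v\cdot\partial\mu$. Integrating by parts,
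$$J(y)\le C+\int\mu\chi\,v\cdot(\partial K_2)(\cdot-y)+\int\mu\,K_2(\cdot-y)\operatorname{div}(\chi v).$$
The last integral is $O(r^{-\beta})$ because $v$ is bounded in $W^{1,p}$. In the other integral, replacing $v(z)$ by $v(y)$ costs $O(r^{-\beta})$. With $\bar\mu(y)=\int K_2(\cdot-y)\chi\mu$, we obtain
$$J(y)\le-v(y)\cdot\partial\bar\mu(y)+Cr^{-\beta},\qquad |\bar\mu|\le C,\qquad |\partial\bar\mu|\le C/r .$$
Along $\sigma$,
$$-v\cdot\partial\bar\mu=-\frac{d}{dt}\bar\mu(\sigma)+(\dot\sigma-v)\cdot\partial\bar\mu.$$
Therefore $\int J(\sigma)\,dt\le Cr^{-\beta}+Ce(\sigma)/r$. Together with (21), this proves the third estimate. $\blacksquare$

## Appendix D. Proof of Theorem 8

Rescale so that $\mathrm{Ric}\ge-(d-1)$, and keep the notation $R$ for the diameter bound. Balls in this appendix are geodesic balls. We use the integral form of the Abresch–Gromoll inequality.

**Proposition 10** (Colding and Naber, 2012, Sec. 2). *There is $C_0=C_0(d)$ with the following property. Suppose that $D(x,y)\le1$, that $m$ is the midpoint of a minimizing geodesic from $x$ to $y$, and that $\rho\le D(x,y)/C_0$. Then the average of $D(x,z)+D(z,y)-D(x,y)$ over $z\in B(m,\rho)$ is at most $C_0\rho^2/D(x,y)$.*

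**Step 1. Choosing hubs.** Put $\Lambda=\log(1/\varepsilon)$, $L_j=2^{-j-2}$ and $\rho_j=\sqrt{\varepsilon L_j}$. Let $J$ be the largest index with $L_J\ge C_2\varepsilon$, where $C_2$ is a large constant. For $0\le j\le J$, take a maximal $\rho_j$-separated set. Sample $\lceil C\Lambda\rceil$ independent uniform points from the ball of radius $2\rho_j$ about each of its points, and let $Z_j$ be the set of samples.

Fix $x,y$ with $L_j\le D(x,y)\le3L_j$, and let $m$ be a midpoint. One of the sampling balls contains $B(m,\rho_j)$ and lies in $B(m,3\rho_j)$. By Proposition 10, Markov's inequality and Bishop–Gromov comparison, each sample $z$ from that ball satisfies
$$D(x,z)+D(z,y)\le D(x,y)+C\varepsilon\tag{22}$$
with probability at least $c$. Take a union bound over $j$ and over pairs from an $\varepsilon$-net. We may then fix the samples so that, after increasing $C$, every pair with $D(x,y)=2L_j$ has some $z\in Z_j$ satisfying (22). This constant does not depend on $C_2$, so we may assume $C\varepsilon\le L_J$.

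**Step 2. A sparse graph.** Join $z\in Z_j$ to every $z'\in Z_j\cup Z_{j-1}$ with $D(z,z')\le\max\{20,4R\}L_j$, where $Z_{-1}=\emptyset$. Give the edge the weight $D(z,z')$, rounded up to a multiple of $\varepsilon$. By Bishop–Gromov comparison, level $j$ contributes at most
$$C\rho_j^{-d}\Lambda\cdot(L_j/\rho_j)^d\Lambda=C\varepsilon^{-d}\Lambda^2$$
edges. The graph distance $D_G$ is at least $D$. We show by induction that $D_G\le D+C'(j+1)\varepsilon$ on $Z_j\times Z_j$.

This holds for adjacent points, and hence for $j=0$. If distinct $x,y\in Z_j$ are not adjacent, then $D(x,y)>10L_{j-1}$. Apply (22) to the initial segment of length $2L_{j-1}$ of a minimizing geodesic from $x$ to $y$. We obtain $x'\in Z_{j-1}$ with
$$D(x,x')\le3L_{j-1},\qquad D(x,x')+D(x',y)\le D(x,y)+C\varepsilon .$$
Repeat this from $y$ towards $x'$ to obtain $y'\in Z_{j-1}$. Both $xx'$ and $y'y$ are edges, and
$$D(x,x')+D(x',y')+D(y',y)\le D(x,y)+2C\varepsilon.$$
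The induction hypothesis for $x',y'$ completes the step, with $C'=2C+2$.

**Step 3. Counting.** The set $Z_J$ is $C\varepsilon$-dense in $M$, and $J\le C\Lambda$. Thus $(Z_J,D_G)$ is within Gromov–Hausdorff distance $C\varepsilon\Lambda$ of $M$. The graph has at most $C\varepsilon^{-d}\Lambda^3$ vertices and edges, and each is described, with its level or weight, by $C\Lambda$ bits. The entropy at radius $C\varepsilon\Lambda$ is therefore at most $C\varepsilon^{-d}\Lambda^4$. Renaming this radius as $\varepsilon$ proves the theorem. $\blacksquare$
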